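# On the fairness criteria that can be preserved when combining expert advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Gunasekar, Lykouris and Srebro showed that a no-regret learner combining non-discriminatory experts can preserve equalized error rates but not equalized odds. They asked which other definitions are tractable on adversarial sequences. We answer this question for every loss function and every closed criterion on the joint distribution of context, prediction and outcome, over finite sets.

A criterion can be preserved if and only if the contexts can be partitioned into blocks so that two conditions hold: the criterion judges a predictor only by its loss on each block, and it is closed under blockwise minima of these losses. Hence multiplicative weights, run separately on each block, preserves every criterion that any no-regret learner can preserve. We also determine exactly what is possible with overlapping groups, group-unaware learners, shifting regret and unvetted experts. Finally, for learners that may depart from the advice, we characterize the average-type metrics whose parity can be preserved: they are calibration tests and components of the loss.

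## 1 Introduction

Lenders, employers and advertising platforms often hold several predictors without knowing which will be most accurate on the people who arrive next. Prediction with expert advice [LW94, FS97] lets them mix the predictors online and do nearly as well as the best one, with no assumption on the data. If every predictor would pass a fairness audit at the end of the period, one would like the mixture to pass it too.

Blum, Gunasekar, Lykouris and Srebro [BGLS18] found that this depends on the audit. No learner with vanishing regret preserves equalized odds [HPS16], whereas one copy of multiplicative weights per group preserves equalized error rates. They observed that the second criterion is weak, since on a balanced population it accepts a rule that admits one group entirely and rejects the other. They closed by calling for other tractable definitions, and noted that their positive result does not cover experts that have not been vetted.

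Later work has settled individual cases. We take up the general question:

> *Which fairness criteria can a learner inherit from its experts while keeping vanishing regret?*

The usual test from approachability theory does not decide this. A criterion need not be convex. Moreover, the learner has to meet it only when the experts do, and it learns whether they do only at the end.

### 1.1 Our contribution

**A complete characterization.** We allow a criterion to be any closed set of joint distributions of context, prediction and outcome. This covers exact and approximate parity, ratio rules, worst-group bounds, calibration, overlapping groups, and conjunctions and disjunctions of these.

Theorem 1 shows that a criterion can be preserved exactly when, for some partition of the contexts, it depends on the predictor only through its block losses and is closed under their coordinatewise minimum. In that case the algorithm of [BGLS18], run on the blocks, preserves it with regret $O(\sqrt T)$. In every other case, two experts suffice to force linear regret or a constant violation.

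**Consequences.** Parity of a metric can be preserved only if the metric is a function of the loss and the label distribution (Corollary 1). The weakness of equalized error rates is unavoidable: every preservable criterion that accepts a fair coin also accepts admitting one group and rejecting the other (Corollary 2). For overlapping groups, equalized error rates can be preserved only when the groups are linearly equivalent to disjoint ones (Corollary 3).

We also characterize what group-unaware learners can preserve (Corollary 4). With shifting regret, or with unvetted experts, the attainable criteria are exactly those that never object to a lower loss (Theorem 2).

**Learners that make their own predictions.** Calibration algorithms do not simply follow an expert, so we also study unrestricted learners. For parity of a single average-type metric, Theorem 3 gives a second exact characterization. For probability forecasts under squared loss, it leaves only the loss itself and calibration tests (Corollary 5).

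### 1.2 Related work

The closest work is [BGLS18], whose protocol and algorithm we use. Our positive direction is their argument, with the sharp fact that multiplicative weights has nonnegative regret [GM16]. Guzmán, Mehta and Mortazavi [GMM21] extended that argument to anytime algorithms. Our main contribution is the converse.

Forcing a learner's behavior by threatening a different continuation is a device of [MTY09, BGLS18]. Blum and Shao [BS20] used it to show that a bound on a secondary loss cannot in general be inherited. They also gave positive results for experts that meet the bound on every interval.

Chzhen, Giraud and Stoltz [CGS21] characterize the convex targets that can be reached with i.i.d. contexts, using Blackwell's theorem [Bla56]. Their targets must be reached unconditionally, with no promise about experts.

Groupwise regret [BL20, AAK+24] and multicalibration [HKRR18, GJN+22, LNPR22] are the main guarantees known to be attainable on adversarial sequences. Theorems 2 and 3 help explain their special position. Dwork and Ilvento [DI19] study composition of fair classifiers outside online learning. Closure under coordinatewise extrema is also a tractability condition in constraint satisfaction [JC95], though we use no result from that area.

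## 2 Model

**Online learning protocol with context.** Fix finite sets of contexts $\mathcal X$, predictions $\mathcal A$ and outcomes $\mathcal Y$, and a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$. We assume only that two predictions have different losses on some outcome. A context records what the learner may know about an example, such as the list of groups it belongs to.

There is a set $\mathcal F$ of $d\ge2$ experts. In round $t=1,\dots,T$:

1. The learner sees a context $x_t$.
2. It chooses a distribution $p^t$ over the experts.
3. It sees the experts' predictions $a^t_f$ and the outcome $y_t$, and incurs loss $\sum_fp_f^t\,\ell(a_f^t,y_t)$.

An *input* is an arbitrary sequence of contexts, predictions and outcomes. The learner may be randomized and may know $T$.

**Fairness criteria.** A *profile* is a distribution on $\mathcal X\times\mathcal A\times\mathcal Y$. The profiles of expert $f$ and of the learner are
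$$\mu_f=\frac1T\sum_t\delta_{(x_t,a^t_f,y_t)},\qquad \mu_{\mathcal L}=\frac1T\sum_t\sum_fp^t_f\,\delta_{(x_t,a^t_f,y_t)}.$$
The *population* of a profile is its marginal on $\mathcal X\times\mathcal Y$. A distribution is *positive* if all its entries are. Distances are measured in the $1$-norm.

The *loss vector* of a measure $\mu$ has coordinates $L_x(\mu)=\sum_{a,y}\mu(x,a,y)\ell(a,y)$. We write $L_B=\sum_{x\in B}L_x$ for $B\subseteq\mathcal X$, and $\tau(u)=\sum_xu_x$ for $u\in\mathbb R^{\mathcal X}$.

A *criterion* is a closed set $K$ of profiles, and $K^+$ is the set of its positive members. For a criterion defined through conditional rates, we take the closure of the positive profiles that satisfy it.

**Definition 1.** A learner **preserves** $K$ if $\mathbb E[\operatorname{dist}(\mu_{\mathcal L},K)]\to0$ along every sequence of inputs with $T\to\infty$ on which each expert's profile converges to a member of $K^+$.

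Positivity ensures that no impossibility is caused by rare groups or degenerate experts. As in Section 4 of [BGLS18], the experts are fair on the realized input, and need not be fair round by round.

**Regret.** The regret is
$$\mathrm{Reg}_T=\sum_t\sum_fp^t_f\,\ell(a^t_f,y_t)-\min_f\sum_t\ell(a^t_f,y_t).$$
Write $\mathrm{Reg}_T^+$ for its positive part. A learner is *no-regret* if $\mathbb E[\mathrm{Reg}_T^+]=o(T)$ uniformly over all inputs.

**Definition 2.** A criterion is **composable** if, for every $d$, some no-regret learner preserves it.

## 3 A characterization of fairness in composition

**Definition 3.** A criterion $K$ is **block-closed** for a partition $\mathcal P$ of $\mathcal X$ if the following holds. Whenever $\mu,\mu'\in K^+$ have the same population, $K$ contains every profile $\nu$ with that population and with
$$L_B(\nu)=\min\{L_B(\mu),L_B(\mu')\}\qquad\text{for all }B\in\mathcal P.$$

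The case $\mu=\mu'$ says that the criterion sees a predictor only through its block losses.

**Theorem 1.** *A criterion $K$ is composable if and only if it is block-closed for some partition. More precisely:*

*(a) If $K$ is block-closed for $\mathcal P$, then one copy of multiplicative weights per block preserves $K$ and has regret at most $\sqrt{|\mathcal P|\,T\ln(d)/2}$.*

*(b) If $K$ is block-closed for no partition, there are $\epsilon>0$ and a finite set $K_0\subseteq K^+$ with the following property. For all large $T$, every learner has a two-expert input on which either $\mathbb E[\mathrm{Reg}_T^+]\ge\epsilon T$, or both experts' profiles are within $T^{-1/3}$ of $K_0$ while $\mathbb E[\operatorname{dist}(\mu_{\mathcal L},K)]\ge\epsilon$.*

### 3.1 The positive result

*Proof of Theorem 1(a).* In each block, give an expert weight $\exp(-\eta\cdot\text{its past loss in that block})$, and play the normalized weights.

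By Jensen's inequality and Hoeffding's lemma, a round in which the learner loses $\hat\ell$ changes the logarithm of the total weight by an amount in $[-\eta\hat\ell,\,-\eta\hat\ell+\eta^2/8]$. Suppose the block has $T_B$ rounds, the learner loses $\hat\Lambda$ on them, and the best expert loses $\Lambda^*$. The overall change lies in $[-\eta\Lambda^*-\ln d,\,-\eta\Lambda^*]$, so
$$0\le\hat\Lambda-\Lambda^*\le\frac{\ln d}{\eta}+\frac{\eta T_B}{8}.\tag{1}$$
Summing over the blocks with $\eta=\sqrt{8|\mathcal P|\ln(d)/T}$ gives the regret bound.

Now let the experts' profiles converge to $\mu_1,\dots,\mu_d\in K^+$. By (1), every limit point $\nu$ of the learner's profiles has $L_B(\nu)=\min_fL_B(\mu_f)$ for all $B$.

The profile that copies the better of $\mu_1,\mu_2$ on each block is positive, so it lies in $K^+$ by Definition 3. By induction, some member of $K^+$ has the same population and block losses as $\nu$. Hence $\nu\in K$. ∎

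Inequality (1) holds on every input. So if the property in Definition 3 holds for all members of $K$, the experts need not be positive.

### 3.2 The impossibility result

The proof of Theorem 1(b) has four steps.

1. We replace the learner by a strategy in a noiseless game with two experts.
2. We use near-ties between the experts to show that only losses matter.
3. We use short prefixes to find directions along which the criterion is invariant. These define the partition.
4. We show that any failure of closure under minima must occur inside a block.

#### Step 1: From learners to strategies

A *phase* consists of a context $x$ and a nonzero, nonnegative measure $\rho$ on $\mathcal A\times\mathcal A\times\mathcal Y$. It describes a stretch of rounds with context $x$, whose share of the horizon is the mass of $\rho$. In each of these rounds, the triple (prediction of expert 1, prediction of expert 2, outcome) is drawn afresh with probabilities proportional to $\rho$.

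Let $\rho^j$ be the measure that the phase contributes to the profile of expert $j$. The *swap* of a phase exchanges the two experts.

A *script* $s$ is a finite list of phases $\rho_1,\rho_2,\dots$ of total mass at most one. It is *complete* if the mass equals one. To *complete a script with* a measure $\lambda$ is to append phases in which the experts agree and which contribute $\lambda$ to both profiles.

A *strategy* assigns to every nonempty script a number in $[0,1]$, the weight on expert 2 during its last phase. If $\theta_i$ is the value assigned to the first $i$ phases of $s$, set
$$\mu^j(s)=\sum_i\rho_i^j,\qquad \nu(s)=\sum_i\big((1-\theta_i)\rho_i^1+\theta_i\rho_i^2\big).$$
A strategy is *valid* if it meets two requirements:

- **(R)** For every script and $j=1,2$, we have $\tau(L(\nu(s)))\le\tau(L(\mu^j(s)))$.
- **(F)** For every complete script with $\mu^1(s),\mu^2(s)\in K^+$, we have $\nu(s)\in K$.

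**Lemma 1.** *If no valid strategy exists, the conclusion of Theorem 1(b) holds.*

*Proof.* The strategies form a product of intervals, which is compact. For a finite prefix-closed family $\mathcal S$ of scripts and $\gamma>0$, the strategies that meet (R) and (F) on $\mathcal S$ up to error $\gamma$ form a closed set. The intersection of all these sets is empty, and any finitely many of them contain a common one. So one of them is empty. Fix its $\mathcal S$ and $\gamma$, and let $K_0$ consist of the expert profiles in $K^+$ that occur in $\mathcal S$.

Given $T$, round the phase boundaries down to integers. For each $s\in\mathcal S$, draw the rounds of its last phase once, independently of all other draws. The input for $s$ concatenates the draws for its prefixes. We pad it to length $T$ with rounds in which the experts agree, and these rounds add no regret.

Run the learner on all these inputs with the same random seed. Its average weight on expert 2 in the last phase of $s$ is the same in every extension of $s$. These averages therefore define a strategy on $\mathcal S$.

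The learner chooses $p^t$ before seeing the draw of round $t$. By Azuma's inequality, for large $T$ the following event has probability at least $1/2$: for every $s\in\mathcal S$, the scripted rounds contribute measures within $T^{-1/3}$ of $\mu^1(s)$, $\mu^2(s)$ and $\nu(s)$.

The strategy violates some requirement by more than $\gamma$. So on this event, one of the runs has regret at least $\gamma T/2$, or is subject to (F) and ends at distance at least $\gamma/2$ from $K$. One of these $2|\mathcal S|$ failures occurs together with the event with probability at least $1/(4|\mathcal S|)$. Fixing the draws by averaging gives the claim with $\epsilon=\gamma/(8|\mathcal S|)$. ∎

This proof treats each requirement on each script separately, so it also applies to the variants of (R) and (F) in Section 4. From now on we fix a valid strategy and show that $K$ is block-closed.

#### Step 2: Only losses matter

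**Lemma 2.** *If $\mu\in K^+$ and $\nu$ has the same population and loss vector as $\mu$, then $\nu\in K$.*

*Proof.* Call a phase $\rho$ a *tie* if $L(\rho^1)=L(\rho^2)$. We first show that
$$\mu\in K^+,\quad\rho\text{ a tie},\quad\rho^1+\rho^2<\mu\text{ entrywise}\quad\Longrightarrow\quad\mu+\rho^1-\rho^2\in K.\tag{2}$$
Let $\xi$ be a measure at the same context on which expert 2 loses exactly one more than expert 1. For small $\delta>0$, consider three phases:

- Phase I is $\rho+\delta^2\xi$.
- Phase II is the swap of $\rho+\delta\xi$.
- Phase III is $(\delta-\delta^2)\xi$.

Each expert receives $\rho^1+\rho^2+\delta(\xi^1+\xi^2)$ in total. So we can complete the script in such a way that both profiles equal $\mu$.

Requirement (R) after Phase I gives $\theta_1\delta^2\le0$, so $\theta_1=0$. Requirement (R) against expert 2 after Phase II gives $-\delta^2+(1-\theta_2)\delta\le0$, so $\theta_2\ge1-\delta$. The learner thus receives $\rho^1$, up to $O(\delta)$, in each of the first two phases. Its profile lies in $K$ by (F), and tends to $\mu+\rho^1-\rho^2$ as $\delta\to0$. This proves (2).

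Now let $\nu$ be positive and differ from $\mu$ at a single context $x$. With $\pi$ the common population,
$$\rho(a,a',y)=\nu(x,a,y)\,\mu(x,a',y)/\pi(x,y)$$
is a tie with $\rho^1-\rho^2=\nu-\mu$. Choose $n$ so that $2/n$ is smaller than every entry of $\mu$ and $\nu$. Applying (2) to $\rho/n$, $n$ times in succession, gives $\nu\in K$.

Any positive $\nu$ is reached one context at a time. A general $\nu$ is the limit of the positive profiles $(1-t)\nu+t\mu$ as $t\to0$. ∎

#### Step 3: Invariant directions and the partition

Fix a positive population $\pi$. For each outcome, choose a best and a worst prediction. Let $\underline L_x<\overline L_x$ be the losses at context $x$ of always making the best and always making the worst prediction. Define
$$I_\pi=\prod_x(\underline L_x,\overline L_x),\qquad E_\pi=\{L(\mu):\mu\in K^+\text{ has population }\pi\}\subseteq I_\pi.$$

For $\omega\in(0,1)$ and $r\in[0,1]^{\mathcal X}$, define a profile $\mu_{\omega,r}$ with population $\pi$. With probability $\omega$ it predicts uniformly at random. Otherwise, at context $x$, it makes the worst prediction with probability $r_x$ and the best with probability $1-r_x$.

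The entries of $\mu_{\omega,r}$ are at least $\omega\min\pi/|\mathcal A|$. The map $r\mapsto L(\mu_{\omega,r})$ is an affine bijection onto a box, and this box contains any given compact subset of $I_\pi$ once $\omega$ is small. By Lemma 2, $\mu_{\omega,r}\in K$ exactly when its loss vector lies in $E_\pi$. In particular, $E_\pi$ is closed relative to $I_\pi$.

Call $\zeta\in\mathbb R^{\mathcal X}$ *free* if, for every positive $\pi$,
$$u\in E_\pi,\quad t\ge0,\quad u+t\zeta\in I_\pi\quad\Longrightarrow\quad u+t\zeta\in E_\pi.$$
The free vectors form a convex cone, since we can move along a sum by alternating small steps inside the open box.

Let $e_x$ denote the unit vectors. Write $x\sim x'$ if both $e_x-e_{x'}$ and $e_{x'}-e_x$ are free. This is an equivalence relation, and **we take $\mathcal P$ to be its set of classes**.

A *loop* is a script with $\mu^1(s)=\mu^2(s)$. Its *displacement* is $L(\nu(s))-L(\mu^1(s))$. The learner plays a short initial loop without knowing where the experts will end, so its displacement must be acceptable everywhere.

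**Lemma 3.** *Let $s_n$ be loops whose masses tend to zero, with displacements $z_n\ne0$ such that $z_n/\|z_n\|\to\zeta$. Then $\zeta$ is free.*

*Proof.* Take $u\in E_\pi$ with $u+t\zeta\in I_\pi$. Let $U\subset I_\pi$ be a compact neighborhood of the segment between them. Using the profiles $\mu_{\omega,r}$, there is $c>0$ such that each $u'\in U\cap E_\pi$ is the loss vector of some $\mu\in K$ with population $\pi$ and all entries at least $c$.

Once $s_n$ has mass below $c$, complete it with $\mu-\mu^1(s_n)$. Both experts then have profile $\mu$, and the learner's profile is positive. So (F) gives $u'+z_n\in E_\pi$.

Apply this $\lfloor t/\|z_n\|\rfloor$ times, starting from $u$. For large $n$ the iterates stay in $U$. The last iterate tends to $u+t\zeta$, which therefore lies in $E_\pi$. ∎

#### Step 4: Closure under minima

Write $u\wedge v$ and $u\vee v$ for the coordinatewise minimum and maximum, and $[w,w']$ for the box $\{z:w\le z\le w'\}$. The *sign sets* of a pair $u,v\in E_\pi$ are
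$$P=\{x:u_x<v_x\},\qquad N=\{x:u_x>v_x\}.$$

Represent $u$ and $v$ by $\mu_{\omega,r}$ and $\mu_{\omega,r'}$, and assign these profiles to experts 1 and 2. The experts can then agree on everything except a fraction $(1-\omega)|r_x-r'_x|$ of each context $x$. On that fraction, outcomes follow $\pi(\cdot\mid x)$, one expert makes the best prediction, and the other makes the worst. We call this the *gap phase* at $x$. The experts' losses on it differ by $|u_x-v_x|$, and its mass is proportional to this difference.

A *comparison script* lists the gap phases in any order, possibly cut into pieces, and is completed with the common part. The common part is positive. So (F) shows that the learner's loss vector $z$ satisfies
$$z\in E_\pi\cap[u\wedge v,\,u\vee v].\tag{3}$$
If the gap phases of $P$ come first, (R) forces the learner to follow expert 1 on them. Applying (R) again at the end, we get
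$$z\in E_\pi\cap[u\wedge v,\,u]\qquad\text{and}\qquad\tau(z)\le\tau(v).\tag{4}$$

**Lemma 4.** *If $u,v\in E_\pi$ and $u\wedge v\notin E_\pi$, then $x\sim x'$ for some $x\in P$ and $x'\in N$.*

*Proof.* Call such a pair *bad*. Both of its sign sets are nonempty. Call a bad pair *stuck* if
$$E_\pi\cap[u\wedge v,u]=\{u\}\qquad\text{and}\qquad E_\pi\cap[u\wedge v,v]=\{v\}.$$
Any bad pair can be made stuck by replacing $u$ and $v$ with minimizers of $\tau$ on these two compact sets. This leaves $u\wedge v$ unchanged and can only shrink the sign sets. So assume that $(u,v)$ is stuck.

For a stuck pair, (4) gives $z=u$ and $\tau(u)\le\tau(v)$. By symmetry, $\tau(u)=\tau(v)$.

**There are arbitrarily close stuck pairs.** For $\delta\in(0,1)$, consider the comparison script that presents a $\delta$ fraction of each gap phase of $N$, then the gap phases of $P$, and then the remainder. Let $z^\delta$ be the learner's loss vector.

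By (R), the learner follows expert 2 in the first part, so $z_x^\delta<u_x$ on $N$. By (R) against expert 1 after the second part,
$$\sum_{x\in P}(z_x^\delta-u_x)\le\delta\sum_{x\in N}(u_x-v_x).$$
Together with (3), this places every limit point of $z^\delta$, as $\delta\to0$, in $E_\pi\cap[u\wedge v,u]$. Hence $z^\delta\to u$.

The vector $u\wedge z^\delta$ lies in $[u\wedge v,u]$ and differs from $u$, so the pair $(u,z^\delta)$ is bad. Making these pairs stuck gives stuck pairs $(u^n,v^n)\to(u,u)$ whose sign sets lie inside $P$ and $N$. Pass to a subsequence on which the sign sets are constant, and call them $P$ and $N$ from now on.

**No free vector supported on $P\cup N$ has negative sum.** Suppose that $\zeta$ is such a vector. Let $(\bar u,\bar v)$ be one pair of the subsequence. For small $t>0$, the vector $\bar v+t\zeta$ lies in $E_\pi$, and the pair $(\bar u,\bar v+t\zeta)$ still has sign sets $P$ and $N$. By (4), there is
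$$z^t\in E_\pi\cap[\bar u\wedge(\bar v+t\zeta),\,\bar u]\qquad\text{with}\qquad\tau(z^t)<\tau(\bar v)=\tau(\bar u).$$
Since $(\bar u,\bar v)$ is stuck, $z^t\to\bar u$ as $t\to0$. Also, $z^t$ agrees with $\bar u$ outside $N$, and $\bar v<\bar u$ on $N$. Hence $z^t\in[\bar u\wedge\bar v,\bar u]$ for small $t$. This forces $z^t=\bar u$, contradicting $\tau(z^t)<\tau(\bar u)$.

**Each context in $P\cup N$ gives a free vector.** Fix $b\in N$ and let $w=u_b^n-v_b^n>0$. Form a loop from the gap phases of $(u^n,v^n)$, in this order:

1. The gap phases of $P$.
2. The gap phase of $b$.
3. The swaps of the gap phases of $P$.
4. The swap of the gap phase of $b$.

Parts 1 and 2 begin a comparison script with $P$ first. That script ends with $z=u^n$, so the learner has the same loss as expert 1 throughout these two parts.

Let $z_n$ be the displacement of the loop. Expert 2 is better in part 3, so $z_n\le0$ on $P$. After part 3, expert 2 leads expert 1 by $w$, so (R) gives $\sum_{x\in P}(z_n)_x\le-w$. Part 4 gives $0\le(z_n)_b\le w$. All other coordinates vanish. Thus $z_n\ne0$ and $\tau(z_n)\le0$.

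The masses of these loops tend to zero. By Lemma 3, a limit point of $z_n/\|z_n\|$ is free. By the previous claim, its sum is zero. After scaling, it has the form
$$\zeta^b=e_b-\sum_{x\in P}Q(b,x)\,e_x,$$
where $Q(b,\cdot)$ is a probability distribution on $P$. Exchanging the roles of $u^n$ and $v^n$ gives, for each $b\in P$, a free vector $\zeta^b$ of the same form with $Q(b,\cdot)$ a distribution on $N$.

**These vectors yield transfers in both directions.** The matrix $Q$ defines a Markov chain on $P\cup N$ that alternates between the two sets. Let $C$ be a closed communicating class. It meets both $P$ and $N$, and it has a stationary distribution $\lambda$ that is positive on $C$. Then
$$\sum_{x\in C}\lambda_x\zeta^x=\lambda-\lambda Q=0.$$
So $-\zeta^x$ is free for each $x\in C$, and every vector in the span of $\{\zeta^x:x\in C\}$ is free.

These vectors are the rows of $I-Q$ on $C$, a matrix of rank $|C|-1$ by irreducibility. They therefore span all zero-sum vectors supported on $C$. Hence all members of $C$ are equivalent. ∎

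*Proof of Theorem 1(b).* By Lemma 1, it suffices to show that $K$ is block-closed for $\mathcal P$ when a valid strategy exists.

Every vector whose block sums are all zero is free. So, inside $I_\pi$, membership in $E_\pi$ depends only on block sums.

Let $\mu,\mu'\in K^+$ have population $\pi$. Let $u\in E_\pi$ be the vector with the block sums of $L(\mu)$ that has the form
$$u_x=\underline L_x+r_B(\overline L_x-\underline L_x)\qquad(x\in B),$$
with $r_B\in(0,1)$. Define $v$ from $\mu'$ in the same way. The sign of $u_x-v_x$ is constant on each block, so Lemma 4 gives $u\wedge v\in E_\pi$.

The block sums of $u\wedge v$ are $\min\{L_B(\mu),L_B(\mu')\}$. By Lemma 2, every positive profile with population $\pi$ and these block losses lies in $K$. The remaining such profiles are limits of mixtures with a positive one, so they lie in $K$ too. ∎

**Remark 1 (seeing the advice first).** Suppose that for any two predictions, each is strictly better on some outcome. Suppose also that either $|\mathcal A|=2$ or the vectors $\ell(a,\cdot)$ are not all collinear. Classification with any number of classes satisfies this. Then Theorem 1 also holds for learners that see the experts' predictions before choosing $p^t$.

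To see this, allow only phases in which the pair of predictions is constant, so that Lemma 1 still applies. Agreement phases and gap phases can be split into such phases. The proof of (2) works for them with $\xi$ on the same pair. It remains to show that the resulting moves $\rho^1-\rho^2$ span the difference $\nu-\mu$ in Lemma 2. We can then apply them cyclically in small steps, using swaps for negative coefficients.

Each pair $a,a'$ has a tie with full support on $\mathcal Y$. So a linear functional $h$ that vanishes on all the moves at a context satisfies
$$h(a,\cdot)-h(a',\cdot)=\lambda_{aa'}\big(\ell(a,\cdot)-\ell(a',\cdot)\big)$$
for some scalars $\lambda_{aa'}$. The three scalars of a non-collinear triple agree, and hence all of them agree. Thus $h$ is a multiple of $\ell$ plus a function of the outcome, and it vanishes on $\nu-\mu$.

## 4 Consequences for particular criteria and algorithms

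### 4.1 Criteria

Theorem 1 admits more than equalized error rates. Write $\mathrm{err}_g$ for the average loss of group $g$. For disjoint groups, any system of conditions $\mathrm{err}_g\le\phi(\mathrm{err}_{g'})$ with continuous nondecreasing $\phi$ is composable. This includes additive tolerances, ratio rules and absolute caps.

On the other hand, the next two corollaries exclude demographic parity, equality of opportunity and predictive parity in classification. They also exclude equalized odds at every tolerance below one.

**Corollary 1.** *Let the contexts be $k\ge2$ disjoint groups. Let $M$ be a continuous, possibly vector-valued, function of positive distributions on $\mathcal A\times\mathcal Y$. If equality of $M$ across groups is composable, then $M$ is a function of the outcome distribution and the expected loss.*

*Proof.* Give all groups equal size and the same positive distribution. In one group, replace it by any positive distribution with the same outcome marginal and expected loss. By Theorem 1 parity still holds, so $M$ has not changed. ∎

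**Remark 2.** Corollary 1 holds even if vanishing regret is required only when the experts are fair, that is, if (R) is imposed only on the scripts covered by (F).

The proof needs (2) only for profiles $\mu$ that treat all groups identically. To bound $\theta_1$, follow Phase I by a copy of it in every other group, and complete the script identically across groups. Both experts are fair, so $\theta_1=0$. Do the same with Phases I and II together. The learner gains at most $\delta^2$ per group on expert 2, so $\theta_2\ge1-k\delta$. This suffices for (2).

**Corollary 2.** *Consider binary classification with two groups of equal size and balanced labels. Every composable criterion that accepts prediction by a fair coin also accepts the rule that admits all of one group and none of the other.*

*Proof.* The coin has a positive profile, and both rules have error $1/2$ in each group. ∎

**Corollary 3.** *Let $\mathcal G$ be a family of at least two distinct nonempty subsets of $\mathcal X$, and let $V$ be the span of their indicators. Equality of average loss across $\mathcal G$ is composable if and only if $V$ is spanned by indicators of disjoint sets.*

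*Proof.* Let $p$ be the marginal on contexts. The criterion says that $L(\mu)-cp$ is orthogonal to $V$ for some scalar $c$. If $V$ is spanned by indicators of disjoint sets, this means that those sets have equal average loss. That condition is block-closed for those sets together with the rest of $\mathcal X$.

Conversely, suppose the criterion is block-closed for $\mathcal P$. Choose a positive $p$ such that the numbers $p(g)$ are distinct and
$$p(C\cap g)\,p(g')\ne p(C\cap g')\,p(g)\tag{5}$$
for all distinct $g,g'\in\mathcal G$ and all $C$ with $\emptyset\ne C\cap g\ne g$. Almost every $p$ works, because the linear form $p(g)$ divides the right side of (5) but not the left.

Give all contexts the same positive outcome distribution. The rates $r_x=L_x/p_x$ then range over an open cube. The fair rate vectors are the points of this cube in a linear space $S$, and $S$ contains the constants.

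Start from a constant rate and move a little loss between two contexts $x,x'$ of one block. Fairness is kept, so $(\mathbf 1_g(x)-\mathbf 1_g(x'))/p(g)$ does not depend on $g$. Since the $p(g)$ are distinct, it is zero. Hence every group is a union of blocks.

Let $S'$ consist of the members of $S$ that are constant on blocks. Shifting and scaling into the cube shows that $S'$ is closed under minima. It therefore contains the indicators of the upper level sets of its members, since these are multiples of differences of truncations.

Let $U$ be the union of the groups. Suppose $V$ is not the span of the indicators of the blocks inside $U$. Then some nonzero block-constant $r$, supported on $U$, has $p$-average zero on every group. It lies in $S'$ and is not constant on $U$. So $S'$ contains an indicator $\mathbf 1_C$ that is not constant on $U$. The ratio $p(C\cap g)/p(g)$ is then the same for all groups and lies strictly between 0 and 1. This contradicts (5). ∎

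For example, equalized error rates is not composable for two groups that intersect without either containing the other.

### 4.2 Algorithms

**Group-unaware algorithms.** Theorem 4 of [BGLS18] rules out equalized error rates for group-unaware learners driven by differences of cumulative losses. The following statement covers all group-unaware learners and all criteria.

**Corollary 4.** *Suppose the learner sees the group only after choosing $p^t$. A criterion is composable if and only if, on positive profiles, it is determined by the population and the total loss.*

*Proof.* Apply Theorem 1 with a single context, making the group part of the outcome. ∎

**Shifting algorithms and unvetted experts.** Call $K$ *monotone* if, for each $\mu\in K^+$, it contains every profile $\nu$ with the same population and $L(\nu)\le L(\mu)$ coordinatewise.

**Theorem 2.** *The following are equivalent.*

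1. *$K$ is monotone.*
2. *For every $d$, some learner preserves $K$ and has vanishing regret against sequences of experts with at most one switch.*
3. *For every $d$, some learner has the following guarantee. Whenever the profile of one expert converges to a member of $K^+$, the learner's expected distance from $K$ tends to zero and it has vanishing regret against that expert.*

*Proof.* Assume 1. In each context, run multiplicative weights over the at most $d^2T$ sequences with at most one switch. By (1), the learner has vanishing regret against each of them in every context. Monotonicity then gives both 2 and 3.

Assume 2. The argument of Lemma 1 gives a valid strategy that also meets (R) against comparators switching once between phases. Consider a gap phase at $x$ that favors expert 1 by $w$, followed by its swap. The learner must follow the better expert in both, so this loop has displacement $-we_x$. By Lemma 3, every $-e_x$ is free. Lemma 2 and the closedness of $K$ give 1.

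Assume 3. The argument of Lemma 1 gives a strategy with the following property: on each complete script with $\mu^j(s)\in K^+$, the profile $\nu(s)$ lies in $K$ and has total loss at most that of $\mu^j(s)$.

Take $\mu\in K^+$ and a phase $\rho$ with $\rho^1+\rho^2<\mu$ on which expert 1 is strictly better. Completing it with $\mu-\rho^1$ shows that $\theta_1=0$. Completing it with $\mu-\rho^2$ then shows that $\mu+\rho^1-\rho^2\in K$. Iterating as in Lemma 2 reaches every positive $\nu$ with the same population and $L(\nu)<L(\mu)$ in all coordinates. Closedness gives 1. ∎

Equalized error rates is not monotone. So the positive result of [BGLS18] cannot extend to unvetted experts, even if the learner competes only with the fair ones.

## 5 Learners that make their own predictions

An *unrestricted* learner sees the context and the advice, and then outputs any distribution over $\mathcal A$. In this section the contexts are $k\ge2$ disjoint groups, and $\mathcal A$ may be any compact metric space. We assume that $\ell$ is continuous and that distinct predictions have distinct vectors $\ell(a,\cdot)$.

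An *average-type metric* is given by a continuous $m:\mathcal A\times\mathcal Y\to\mathbb R$ and a nonzero $n:\mathcal Y\to[0,\infty)$. Its value on group $g$ is
$$M_g=\frac{\sum_{t:x_t=g}m(a_t,y_t)}{\sum_{t:x_t=g}n(y_t)}.$$
Error rates, selection rates and false negative rates all have this form. We extend $\ell$, $m$ and $n$ linearly to mixed predictions and to outcome distributions $q$. A *Bayes prediction* for $q$ is a minimizer of $\ell(\cdot,q)$.

The *disparity* of a predictor is $\max_{g,g'}|M_g-M_{g'}|$. A learner *preserves parity* if its expected disparity tends to zero whenever every expert's disparity does and the population converges to a positive one.

**Theorem 3.** *A no-regret unrestricted learner that preserves parity exists for every $d$ if and only if at least one of the following holds.*

- **(C)** *There is a constant $c$ such that every $q$ has a Bayes prediction $a$ with $m(a,q)=c\,n(q)$.*
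- **(L)** *There is $\kappa\ne0$ such that, for every $q$, the minimizers of $(\ell-\kappa m)(\cdot,q)$ include both a minimizer and a maximizer of $m(\cdot,q)$.*

Condition (C) describes a calibration test, which optimal predictions pass whatever the data. Condition (L) says that $m$ is a component of the loss that can be varied while the remainder stays optimal. Examples are the loss itself, and the error on one label when the loss adds up the errors on several labels.

### 5.1 The positive result

We use a standard form of approachability [Bla56, LNPR22]. Suppose that $J$ uniformly bounded continuous functions $v_j^t(a,y)$ are known at the start of round $t$. Suppose also that for every $q$, some mixed prediction makes all $v_j^t(\cdot,q)$ nonpositive. Then the learner can ensure that
$$\max_j\sum_tv_j^t(a_t,y_t)=O\big(\sqrt{T\log J}\big).$$
It does so by running multiplicative weights over $j$ and using the minimax theorem to keep the weighted sum nonpositive for every outcome.

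*Proof of sufficiency.* Under (C), use the functions
$$\ell(a,y)-\ell(a_f^t,y)\quad(f\in\mathcal F),\qquad\pm\mathbf 1\{x_t=g\}\big(m(a,y)-c\,n(y)\big)\quad(g\in\mathcal X).$$
The prediction given by (C) makes all of them nonpositive. So the regret is $o(T)$, and $M_g\to c$ in every group.

Under (L), we may assume $\kappa>0$ by changing the sign of $m$. Put $r=\ell-\kappa m$. In each group, run multiplicative weights with the loss $m$, rescaled to $[0,1]$. Let $p^t$ be its distribution, and use the functions
$$r(a,y)-r(a_f^t,y)\quad(f\in\mathcal F),\qquad\pm\mathbf 1\{x_t=g\}\Big(m(a,y)-\sum_fp_f^t\,m(a_f^t,y)\Big)\quad(g\in\mathcal X).$$
For each $q$, a mixture of the two predictions in (L) minimizes $r$ and matches the required value of $m$.

By (1), the learner's metric in group $g$ is within $o(1)$ of the smallest metric of an expert in that group. Hence parity is preserved. The learner has vanishing regret for both $m$ and $r$, and therefore for $\ell=\kappa m+r$. ∎

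### 5.2 The impossibility result

*Proof of necessity.* Let $\mathcal Q$ be the set of positive $q$ that have a unique Bayes prediction $a^*(q)$. This set is dense. Indeed, the concave function $q\mapsto\min_a\ell(a,q)$ is differentiable almost everywhere on the positive orthant, and the loss vector of each minimizer is a supergradient.

By compactness of $\mathcal A$, it suffices to prove (C) or (L) on $\mathcal Q$. Suppose (C) fails. Then $m(a^*(q),q)/n(q)$ takes different values at two points $q_0,q_1\in\mathcal Q$.

For $q\in\mathcal Q$, define the *excess loss* and the *shift* of a prediction:
$$\Delta_\ell(a,q)=\ell(a,q)-\ell(a^*(q),q),\qquad\Delta_m(a,q)=m(a,q)-m(a^*(q),q).$$

**The instance.** Take $(a,q)$ and $(a',q')$ with $q,q'\in\mathcal Q$ and nonzero shifts $D$ and $D'$. Let $G$ be one group and $H$ the union of the others. Data assigned to $H$ is shared equally among its groups. Put $G'=G$ if $DD'>0$, and $G'=H$ otherwise.

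Fix any $Z_G,Z_H>0$ and a small $\delta>0$. The input consists of phases with independent outcomes, whose relative lengths are as follows.

- The last phase has group $G$, distribution $q$ and length $\delta Z_G/|D|$. In it, expert 1 predicts $a$.
- An earlier phase has group $G'$, distribution $q'$ and length $\delta Z_{G'}/|D'|$. In it, expert 2 predicts $a'$.
- Further early phases, with distributions $q_0$ and $q_1$, bring the expected denominators of $G$ and $H$ up to $Z_G$ and $Z_H$.

Apart from the two stated deviations, both experts make Bayes predictions. Each deviation changes $M_G-M_H$ by $\delta\operatorname{sign}(D)$. For small $\delta$, the intermediate value theorem lets us choose the proportions of $q_0$ and $q_1$ so that Bayes prediction has $M_G-M_H=-\delta\operatorname{sign}(D)$. Both experts then have vanishing disparity with probability tending to one.

**What the learner must do.** Before the last phase, the input looks like one on which expert 1 makes Bayes predictions throughout. So the learner's expected excess loss up to that point is $o(T)$.

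Its expected shift up to that point is also $o(T)$ in each group. This is because, for every $\gamma>0$, compactness and uniqueness give a constant $C_\gamma$ with $|\Delta_m|\le\gamma+C_\gamma\Delta_\ell$ on the finitely many distributions used.

By Azuma's inequality, parity now forces an expected average shift of $D+o(1)$ in the last phase. Regret against expert 2 bounds the excess loss there. Let $\bar a$ be a weak limit point of the learner's expected average prediction in that phase. Then
$$\Delta_m(\bar a,q)=D,\qquad\Delta_\ell(\bar a,q)\le\frac{Z_{G'}}{Z_G}\cdot\frac{|D|}{|D'|}\cdot\Delta_\ell(a',q').\tag{6}$$

**All shifts have one sign.** Suppose $DD'<0$, and let $Z_H\to0$ in (6). A weak limit point of the predictions $\bar a$ has zero excess loss and nonzero shift. This contradicts the uniqueness of $a^*(q)$. So, after possibly changing the sign of $m$, all shifts on $\mathcal Q$ are nonnegative. If all are zero, then $m$ does not depend on the prediction and (L) holds.

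**Deriving (L).** Otherwise, let $\kappa$ be the infimum of $\Delta_\ell/\Delta_m$ over all pairs with positive shift. Then $a^*(q)$ minimizes both $m(\cdot,q)$ and $(\ell-\kappa m)(\cdot,q)$ for every $q\in\mathcal Q$.

Let $a$ maximize $m(\cdot,q)$, and let $D$ be its shift. If $D=0$, then $a^*(q)$ is also a maximizer. If $D>0$, apply (6) to pairs $(a',q')$ that approach the infimum, and take a weak limit. This gives a mixed prediction with shift $D$ and excess loss at most $\kappa D$.

Uniqueness of $a^*(q)$ then implies $\kappa>0$. Every prediction in the support of this mixture maximizes $m(\cdot,q)$ and minimizes $(\ell-\kappa m)(\cdot,q)$. This is (L). ∎

**Corollary 5.** *Let $\mathcal Y=\{0,1\}$. For classification under zero-one loss, parity can be preserved if and only if $m(a,y)=\lambda\ell(a,y)+h(y)$ for some scalar $\lambda$ and function $h$. For forecasts in $[0,1]$ under squared loss, it can be preserved if and only if $m$ has that form or the form*
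$$m(a,y)=\phi(a)(y-a)+c\,n(y).$$

*Proof.* The first form satisfies (L), and under squared loss the second satisfies (C).

For the converse, consider (C) first. Under zero-one loss, each prediction is the unique Bayes prediction on an interval of $q$. So (C) gives $m(a,y)=c\,n(y)$, which has the first form. Under squared loss, (C) gives the second form with $\phi(a)=m(a,1)-m(a,0)-c\,(n(1)-n(0))$.

Now assume (L), and rescale $m$ so that $\kappa=1$. The functions $m$ and $r=\ell-m$ have a common minimizer, so every Bayes prediction minimizes both. Under zero-one loss, both predictions are Bayes at $q=1/2$. They therefore have equal $m$ there, which gives the first form.

Under squared loss, $m$ and $r$ are proper scoring rules. For a continuous proper rule $s$, the function $s(\cdot,0)$ is nondecreasing, $s(\cdot,1)$ is nonincreasing, and the two are constant on the same intervals. This follows from $s(a,a)\le s(a',a)$ and $s(a',a')\le s(a,a')$, where the second argument is the probability of outcome 1.

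Condition (L) at $q=0$ now gives a point $a_0$ such that $r$ is constant on $[0,a_0]$ and $m$ is constant on $[a_0,1]$. At $q=1$ it gives $a_1$ such that $m$ is constant on $[0,a_1]$ and $r$ is constant on $[a_1,1]$. Since $m+r$ is constant on no interval, $\{a_0,a_1\}=\{0,1\}$. Hence $m$ or $r$ does not depend on the prediction, which gives the first form. ∎

## 6 Discussion

Among criteria that examine the final joint distribution, Theorem 1 completes the search proposed in [BGLS18] for learners that follow their experts. Such a learner can inherit statements about how much loss each part of the population bears. It cannot inherit statements about which kinds of mistakes make up that loss. A designer who cares about the kinds of mistakes must change the problem, for example by restricting the order of arrivals or by auditing the experts on every interval, as in [BS20].

Three questions remain open. First, the constant $\epsilon$ in Theorem 1 comes from compactness, and we do not compute the trade-off between regret and violation for a given criterion. Second, we require vanishing regret on all inputs. Requiring it only for fair experts leaves Corollary 1 intact, but admits further criteria, such as any that fixes the total loss. We have not classified these. Third, Theorem 3 treats one metric at a time, and a characterization of arbitrary criteria for unrestricted learners is still missing.
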